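# On Deciding the Convergence of Gaussian Belief Propagation: An Exact Algorithm and PosSLP-Completeness of the Synchronous Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Wu gave a necessary and sufficient condition for synchronous Gaussian belief propagation (BP) to converge from every admissible initialization. This paper determines how hard that condition is to decide for a rational positive definite precision matrix. First, the condition and its damped counterpart are decided exactly with polynomially many unit-cost arithmetic operations, even on the boundary of the convergence region. Then, the variances of Gaussian BP are shown to evaluate arbitrary arithmetic circuits, with the sign of the output determining whether the means converge. Hence the synchronous convergence problem is equivalent, under polynomial-time Turing reductions, to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. Hardness holds even when the variances converge and the normalized precision matrix has bounded condition number. Finally, without any complexity assumption, convergence is shown to switch on and off exponentially many times as one diagonal entry varies. Thus no subexponential collection of convex conditions and low-degree polynomial inequalities characterizes it. All the lower bounds concern undamped synchronous updates on models close to the stability boundary.

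**Index Terms:** Gaussian belief propagation, graphical model, convergence, computational complexity, PosSLP, semidefinite programming.

## I. INTRODUCTION

Gaussian belief propagation (BP) computes the exact means of a Gaussian graphical model whenever it converges [3]. One would therefore like to read off from the precision matrix whether it will. Diagonal dominance [3], walk-summability [4] and convex decomposition [5] are easy to test, but they are only sufficient. Finding the exact condition was posed as an open problem in [6].

Su and Wu [1], building on [2], found such a condition. A semidefinite program must be feasible, and a matrix $\mathbf G^*$ formed from its solution must have spectral radius below one. Later work includes a distributed sufficient test [7], and an analysis through operators on trees which shows that damping can fail even when the variances converge [8].

The entries of $\mathbf G^*$ are algebraic numbers that a numerical solver only approximates. Two questions therefore remain. Can the condition be decided exactly at reasonable cost? Can it be replaced by an explicit condition on the precision matrix, comparable to walk-summability?

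This paper answers these questions as follows. Convergence is always meant in the sense of [1], that is, from all admissible initializations.

1) The conditions for the variances, for synchronous BP and for damped BP are decided exactly with polynomially many unit-cost arithmetic operations. No distance from the boundary is assumed (Theorem 2).

2) Deciding convergence of synchronous Gaussian BP is PosSLP-hard, and hence equivalent to PosSLP (Theorem 4). It has a polynomial-time algorithm in the bit model if and only if every decision problem solvable with polynomially many exact rational operations has one. By contrast, the exact marginals themselves are computable in polynomial time.

3) As one diagonal entry of an $N$-variable model varies, synchronous BP can alternate between convergence and nonconvergence $2^{\Omega(N)}$ times. This rules out exact criteria of the familiar kinds unconditionally (Theorem 5). Deciding whether convergence can be obtained by choosing diagonal entries in given intervals is NP-hard (Theorem 6).

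The closest complexity results concern other problems. PosSLP was introduced in [9]. It reduces to general semidefinite feasibility [10] and to threshold questions for monotone polynomial systems [11], and a matching upper bound is known for branching processes [12]. Those reductions can use one-way dependencies. In Gaussian BP every coupling acts in both directions, so each gate disturbs its own inputs. Moreover, the stability boundary must be hit exactly although the variances are not known in closed form. Section IV overcomes these two difficulties.

Several tools are borrowed. Combining Newton's method with root separation goes back to [14], and the error-halving argument in Appendix A follows [13]. The multiplication gate has the shape of the Cai–Fürer–Immerman gadget [15], which Grohe [16] used to simulate Boolean circuits. The node equations (7) are those of Aomoto [17], and the reduction to (8) is a form of the weighted Ihara–Bass formula [18].

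Section II states the decision problem, and Section III gives the exact algorithm. Section IV proves hardness. Section V draws consequences for existing conditions, Section VI gives an example, and Section VII concludes.

Throughout, $\|\cdot\|$ is the maximum norm, $\rho(\cdot)$ is the spectral radius, and $\circ$ between vectors is the entrywise product. Inequalities between vectors or matrices are entrywise. The symbol "poly" denotes a fixed polynomial in the input length, which may change from line to line.

## II. GAUSSIAN BELIEF PROPAGATION AND THE DECISION PROBLEM

Consider the density proportional to $\exp\{-\frac12\mathbf z^T\mathbf P\mathbf z+\mathbf h^T\mathbf z\}$, where $\mathbf P\succ0$ is $N\times N$. Let $\mathcal N(i)=\{j\ne i:p_{ij}\neq0\}$. Synchronous Gaussian BP updates the message precisions and linear coefficients by

$$
v_{i\to j}\leftarrow\frac{-p_{ij}^2}{p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}v_{k\to i}},\qquad
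\beta_{i\to j}\leftarrow\frac{-p_{ij}\big(h_i+\sum_{k\in\mathcal N(i)\setminus j}\beta_{k\to i}\big)}{p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}v_{k\to i}}. \tag{1}
$$

It is convenient to use $\mathbf x=-\mathbf v$. For a directed edge $e=(i,j)$, put $p_e=p_{ij}$, $u_e=p_{ii}$ and $(\mathbf A\mathbf x)_e=\sum_{k\in\mathcal N(i)\setminus j}x_{(k,i)}$. Define

$$
T_e(\mathbf x)=\frac{p_e^2}{(\mathbf u-\mathbf A\mathbf x)_e},\qquad
\mathcal S=\{\mathbf x:\ \mathbf u-\mathbf A\mathbf x>\mathbf 0,\ T(\mathbf x)\le\mathbf x\}. \tag{2}
$$

The set $\mathcal S$ is the negative of the set $\mathcal S_1$ in [1]. The map $T$ is monotone and convex. If $\mathcal S\neq\emptyset$, the iterates of $T$ from $\mathbf 0$ increase to a fixed point $\mathbf x^*$, which is the least element of $\mathcal S$. In that case let

$$
\mathbf G^*=-\operatorname{diag}^{-1}(\mathbf u-\mathbf A\mathbf x^*)\operatorname{diag}(\mathbf p)\mathbf A .
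$$

We say that *Gaussian BP converges* if its beliefs tend to one limit for every $\boldsymbol\beta(0)$ and every $\mathbf v(0)$ in the initialization set $\mathcal A$ of [1, Eq. (18)]. This set contains all nonnegative vectors, and all vectors $\ge-\mathbf x^*$ when $\mathcal S\ne\emptyset$.

**Theorem 1** ([1, Theorems 1 and 3]). *If $\mathcal S\ne\emptyset$, then $\mathbf v(t)\to-\mathbf x^*$ for all $\mathbf v(0)\in\mathcal A$. Synchronous Gaussian BP converges if and only if*

$$
\mathcal S\neq\emptyset,\qquad \rho(\mathbf G^*)<1,\qquad p_{ii}-\sum_{k\in\mathcal N(i)}x^*_{(k,i)}\ne0\ \text{ for all } i. \tag{3}
$$

For damping factor $d$, the condition in [1, Theorem 4] replaces $\mathbf G^*$ by $(1-d)\mathbf I+d\mathbf G^*$. The condition given there for the existence of a suitable $d$ is that the eigenvalues of $\mathbf G^*$ all have real part below one, or all have real part above one.

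A *straight-line program* is a sequence $I_0=1,I_1,\dots,I_m$ in which each later term is the sum, difference or product of two earlier terms. **PosSLP** asks whether $I_m>0$. It lies in the counting hierarchy [9], and we know of no polynomial-time algorithm for it.

An *operation* means an exact addition, subtraction, multiplication, division or comparison of rational numbers. A decision algorithm that uses polynomially many operations can be simulated in polynomial time with a PosSLP oracle [9].

## III. EXACT VERIFICATION OF THE CONVERGENCE CONDITIONS

We use the following consequence of quantifier elimination with coefficient bounds [19] and Cauchy's bound on roots.

**Separation bound.** Suppose a real number is the unique solution of a first-order formula of polynomial length, with at most two quantifier blocks and with quadratic atoms having integer coefficients. Then it is zero or has modulus at least $2^{-2^{\rm poly}}$.

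It is therefore enough to compute exponentially many digits with polynomially many operations. The obstacle is that the equation $T(\mathbf x)=\mathbf x$ is singular at the feasibility boundary. The next proposition removes this obstacle.

**Proposition 1.** *In (2), let $\mathbf A$ be any irreducible zero-one matrix of order at least two. Let $\mathbf u$ and $\mathbf p$ be rational, with every $p_e\ne0$. Then polynomially many operations decide whether $\mathcal S\ne\emptyset$. If so, a number of operations polynomial in the input length and in $k$ gives $\mathbf x^*$ with error at most $2^{-2^k}$.*

*Proof:* See Appendix A. ■

**Theorem 2.** *For rational $\mathbf P\succ0$, each of the following is decidable with polynomially many operations, and hence in polynomial time with a PosSLP oracle:*

1) *whether $\mathcal S\neq\emptyset$;*
2) *whether synchronous Gaussian BP converges;*
3) *whether the damped condition of [1] holds for a given rational $d$, and whether it holds for some $d$.*

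*Proof:* Treat the connected components separately. By monotonicity, groups of messages can be processed in their order of dependence, with the least solution of each group substituted into later groups. The set $\mathcal S$ is nonempty exactly when every group is feasible. On a tree, this is a finite rational recursion.

In any other component, repeatedly remove leaves to obtain the core. First compute the messages directed toward the core. Their denominators are ratios of principal minors of $\mathbf P$, so they have polynomial bit length. Absorb these messages into $\mathbf u$.

The restriction of $\mathbf A$ to the core is irreducible unless the core is a cycle [20]. For a cycle it consists of two independent irreducible blocks. Thus Proposition 1 decides feasibility on the core and approximates the core messages.

The remaining tasks take polynomially many arithmetic steps and sign tests on the exact core messages. They are:

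- computing the outward messages and checking their denominators;
- checking the last condition in (3);
- computing a characteristic polynomial and applying the Schur–Cohn or Routh–Hurwitz test.

Carry numerators and denominators separately. Each sign test then concerns a number $R(\mathbf x^*_{\rm core})$, where $R$ is a division-free circuit of polynomial size.

Being the least feasible vector is expressible with one universal block of quantifiers. The vector and the gate values need one existential block. Hence the separation bound applies to $R(\mathbf x^*_{\rm core})$. Also, $R$ is $2^{2^{\rm poly}}$-Lipschitz near that vector. Proposition 1 with polynomial $k$ therefore determines its sign, including the case of zero. ■

## IV. SIMULATION OF ARITHMETIC BY GAUSSIAN BP

In this section, a model is constructed whose variances evaluate a circuit and whose means test the sign of the output.

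### A. Construction of the Model

A *circuit* of depth $L\ge1$ and size $W\ge2$ has widths $W_0,\dots,W_L\le W$, with $W_L=1$, and maps $Q_k:\mathbb R^{W_{k-1}}\to\mathbb R^{W_k}$ given by

$$
Q_{k,c}(\mathbf y)=\sum_{a,b}q_{kabc}\,y_ay_b,\qquad q_{kabc}\in\mathbb Z,\quad |q_{kabc}|\le W .
$$

Fix a sufficiently large even integer $n$, the same for all circuits, and put $r=1/(nW^3)$. In the proofs of Propositions 2–4, the constants in $O(\cdot)$ are absolute and do not depend on $n$. Elsewhere, $n$ is treated as a constant.

We first build a multigraph called the *skeleton*. Each edge $e$ has a weight $r_e$, a sign $\chi_e$ and a length $\ell_e$. A *link* is a pair of parallel edges of weight $r$ and length 4 with opposite signs.

1) **Wires.** Layer $k$ has nodes $(k,c,+)$ and $(k,c,-)$ for each of its $W_k$ coordinates $c$.

2) **Gates.** For each coefficient $q_{kabc}$, including the zero coefficients, take $2W$ gates. Give $W+q_{kabc}$ of them parity $\omega=+1$, and the rest parity $\omega=-1$. A gate has four nodes, indexed by $\theta',\theta''\in\{\pm1\}$. The node with these indices is linked to $(k-1,a,\theta')$, $(k-1,b,\theta'')$ and $(k,c,\omega\theta'\theta'')$.

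3) **Comparator.** Let $o_+$ and $o_-$ be the nodes of layer $L$. Join them by $n$ positive edges of weight $1/n$ and length 2. Attach to each of them $n$ loops of weight $1/n$ and length 4. At $o_+$, half of the loops have each sign. At $o_-$, all loops are negative.

The input is a vector $\boldsymbol\varepsilon\in[0,1/4]^{W_0}$. Give node $(0,c,+)$ the weight $a_i=1-\varepsilon_c$, and every other node the weight $a_i=1$.

Write $\sum_{e\sim i}$ for a sum over the edge ends at $i$, so that a loop counts twice. In such a sum, $j$ denotes the other end. Each node has at most $12W^3$ links, so

$$
\sum_{e\sim i}r_e\le4,\qquad \sum_{e\sim i}r_e^2\le 4/n. \tag{4}
$$

Now replace each edge by a path $i=i_0,i_1,\dots,i_{\ell_e}=j$ with new interior nodes. This gives a simple graph with $O(LW^4)$ nodes. Define $\mathbf P=\mathbf P(\boldsymbol\varepsilon)$ by

$$
\mathbf z^T\mathbf P\mathbf z=\sum_i\Big(a_i-\sum_{e\sim i}r_e\Big)z_i^2+\sum_e\ell_er_e\Big[(z_{i_1}-\chi_ez_{i_0})^2+\sum_{m=1}^{\ell_e-1}(z_{i_{m+1}}-z_{i_m})^2\Big], \tag{5}
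$$

where the first sum is over skeleton nodes. Each $\varepsilon_c$ affects exactly one diagonal entry.

### B. The Fixed Point

Let $\kappa(t)=(\sqrt{1+4t}-1)/2$. Given positive numbers $\gamma_i$ on the skeleton, put $\kappa_e=\kappa(r_e^2\gamma_i\gamma_j)$ and $c_e=\sqrt{\kappa_e/(1+\kappa_e)}$. Since $\kappa_e(1+\kappa_e)=r_e^2\gamma_i\gamma_j$,

$$
\frac{c_e^2}{1-c_e^2}=\kappa_e,\qquad \frac{c_e}{1-c_e^2}=r_e\sqrt{\gamma_i\gamma_j}. \tag{6}
$$

**Proposition 2.** *The model (5) has the following properties.*

1) *$\mathbf P\succ0$. After scaling to unit diagonal, its condition number is bounded by an absolute constant.*

2) *The first and third conditions in (3) hold. The limiting belief variances $\gamma_i$ of the skeleton nodes lie in $[1,2]$ and satisfy*
$$
a_i\gamma_i=1+\sum_{e\sim i}\kappa_e. \tag{7}
$$

3) *For $0<|z|\le2$, the number $1/z$ is an eigenvalue of $\mathbf G^*$ if and only if $\mathbf H(z)$ is singular, where*
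$$
(\mathbf H(z)\boldsymbol\xi)_i=\xi_i+\sum_{e\sim i}\frac{\zeta_e^2\xi_i-\zeta_e\xi_j}{1-\zeta_e^2},\qquad \zeta_e=\chi_ec_ez^{\ell_e}. \tag{8}
$$

*Proof:* First, on each path subtract from $\mathbf z$ the linear interpolation between $\chi_ez_i$ and $z_j$. Call the difference $\mathbf d_e$; it vanishes at both ends. Then (5) equals

$$
\sum_ia_iz_i^2-2\sum_e\chi_er_ez_iz_j+\sum_e\ell_er_e\sum_m(d_{e,m+1}-d_{e,m})^2 .
$$

The two edges of a link cancel in the second sum. Hence the form on the skeleton is diagonal, with entries in $[3/4,1]$, except for the positive definite block $\begin{bmatrix}1&-1\\-1&3\end{bmatrix}$ at $(o_+,o_-)$.

Since $\ell_e\le4$, the form $\mathbf z^T\mathbf P\mathbf z$ is within absolute constant factors of $\sum_iz_i^2+\sum_er_e\|\mathbf d_e\|^2$. The diagonal of $\mathbf P$ is $a_i+\sum_{e\sim i}(\ell_e-1)r_e$ at skeleton nodes and $2\ell_er_e$ at interior nodes. By (4), the quadratic form of this diagonal is also within absolute constant factors of the same expression. This proves 1).

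Second, by (4), the map $\gamma_i\mapsto(1+\sum_{e\sim i}\kappa_e)/a_i$ is a contraction of the cube $1\le\gamma_i\le2$ into itself. Let $\boldsymbol\gamma$ be its fixed point. For an edge traversed from $i$ to $j$, put

$$
\psi=\frac{1+\kappa_e}{\gamma_i},\qquad t_m=1+\frac m{\ell_e}\Big(\frac{\psi}{r_e}-1\Big)>0,\qquad \bar x_{(i_m,i_{m+1})}=\ell_er_e\frac{t_m}{t_{m+1}} .
$$

The last message on the path is $(\ell_e-1)r_e+r_e^2/\psi=(\ell_e-1)r_e+\kappa_e/\gamma_j$. By (7), the denominator in (2) at the first step is therefore

$$
(\ell_e-1)r_e+\psi=\ell_er_et_1/t_0 .
$$

At each later step it is $\ell_er_e(2-t_{m-1}/t_m)=\ell_er_et_{m+1}/t_m$. Thus $T(\bar{\mathbf x})=\bar{\mathbf x}$ and $\bar{\mathbf x}\in\mathcal S$. Call $-p_{e'}/(\mathbf u-\mathbf A\bar{\mathbf x})_{e'}$ the gain of a step $e'$. The gains along the path multiply to $\chi_er_e/\psi$.

To identify $\bar{\mathbf x}$ with $\mathbf x^*$, let $\boldsymbol\Delta=\bar{\mathbf x}-\mathbf x^*\ge\mathbf 0$. Convexity gives $\boldsymbol\Delta\le T'(\bar{\mathbf x})\boldsymbol\Delta$, and the nonzero entries of $T'(\bar{\mathbf x})$ are the squared gains. Let $\Delta_i$ be the sum of the entries of $\boldsymbol\Delta$ arriving at skeleton node $i$. Since $\psi\ge1/2$, (4) gives $\max_i\Delta_i\le(16/n)\max_i\Delta_i$. These sums vanish, and then $\boldsymbol\Delta$ vanishes along every path.

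By (7), the belief precision at a skeleton node is $1/\gamma_i$. For adjacent nodes whose messages to each other have denominators $D$ and $D'$, the belief precisions are $D-p_{ij}^2/D'$ and $D'-p_{ij}^2/D$. These have the same sign, so all belief precisions are positive. This proves 2).

Finally, a solution of $\boldsymbol\beta=z\mathbf G^*\boldsymbol\beta$ is determined by its entries arriving at skeleton nodes. Multiply the entry arriving at $i$ along $e$ by $\sqrt{\gamma_i}$, and call it $b_{e,i}$. With $\xi_i=\sum_{e\sim i}b_{e,i}$, the equations become

$$
b_{e,j}=\zeta_e(\xi_i-b_{e,i}),\qquad b_{e,i}=\zeta_e(\xi_j-b_{e,j}).
$$

Since $|\zeta_e|\le32r_e<1$, they are equivalent to $b_{e,i}=(\zeta_e\xi_j-\zeta_e^2\xi_i)/(1-\zeta_e^2)$ at every edge end. Nonzero solutions therefore correspond to nonzero vectors in the kernel of $\mathbf H(z)$. ■

### C. Evaluation by the Variances

Let $m_k$ be the average of $\gamma$ over the wire nodes of layer $k$, and let $\delta_k$ be the largest deviation from this average. Define the *signal* $\mathbf s_k$ by

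$$
s_{k,c}=\tfrac12\big(\gamma_{(k,c,+)}-\gamma_{(k,c,-)}\big).
$$

Then $\|\mathbf s_k\|\le\delta_k\le1$, and $|s_k|=\delta_k$ if $W_k=1$.

**Proposition 3.** *There are numbers $\lambda_0\in[1/3,2]$ and $\lambda_1,\dots,\lambda_L\in[r^6,1]$ such that*

$$
\delta_0\le3\|\boldsymbol\varepsilon\|,\qquad \|\mathbf s_0-\lambda_0\boldsymbol\varepsilon\|\le2\|\boldsymbol\varepsilon\|^2, \tag{9}
$$

$$
\delta_k\le\delta_{k-1}^2,\qquad \|\mathbf s_k-\lambda_kQ_k(\mathbf s_{k-1})\|\le\delta_{k-1}^3\qquad(1\le k\le L). \tag{10}
$$

*Proof:* See Appendix B. ■

The factor $\lambda_k$ is not known explicitly, but it is common to the whole layer. Since the maps $Q_k$ are homogeneous, it does not affect the sign of the output. To quantify the accumulated error, put

$$
B_m=8000\,r^{-12}\big(5W^{3+3\cdot2^m}\big)^m,\qquad\text{so that}\quad \log B_m=O(4^m\log W).
$$

**Lemma 1.** *Let $0\le K<L$, $m=L-K$, $\|\boldsymbol\xi\|\le1$ and $0<\eta\le1/B_m$. Suppose that $\delta_K\le20\eta$ and $\|\mathbf s_K/\eta-\boldsymbol\xi\|\le20\eta$. Then, for some $\eta'>0$,*

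$$
\big|s_L/\eta'-(Q_L\circ\dots\circ Q_{K+1})(\boldsymbol\xi)\big|\le\eta B_m .
$$

*Proof:* Put $\eta_0=\eta$, $\eta_j=\lambda_{K+j}\eta_{j-1}^2$ and $\hat{\mathbf s}_j=\mathbf s_{K+j}/\eta_j$. Then $\eta_j\ge r^{6(2^j-1)}\eta^{2^j}$ and $\delta_{K+j}\le(20\eta)^{2^j}$. With $\vartheta=8000\eta r^{-12}\le1$, (10) gives

$$
\|\hat{\mathbf s}_j-Q_{K+j}(\hat{\mathbf s}_{j-1})\|\le\vartheta^{2^{j-1}}\le\vartheta .
$$

The exact intermediate vectors have norm at most $V=W^{3\cdot2^m}$. Each $Q_k$ is $4W^3V$-Lipschitz on the ball of radius $V+1$. By induction, the error after $j$ layers is at most $(5W^3V)^j\vartheta\le\eta B_m\le1$. Take $\eta'=\eta_m$. ■

### D. Comparison by the Means

The output signal can be doubly exponentially small. Its sign is nevertheless detected exactly, because of the identity (12) below.

**Proposition 4.** *Synchronous Gaussian BP converges on the model (5) if and only if $s_L<0$. Moreover, $\rho(\mathbf G^*)-1$ has the sign of $s_L$, and $|\rho(\mathbf G^*)-1|\le|s_L|$.*

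*Proof:* The off-diagonal contributions of the two edges of a link cancel in (8). Thus $\mathbf H(z)$ is diagonal apart from the $2\times2$ block at $(o_+,o_-)$. By (4), the entries outside this block are $1+O(1/n)$ for $|z|\le2$, so they do not vanish.

Put $w=z^4$ and $\gamma_\pm=\gamma_{o_\pm}$. Let $c$ be the value of $c_e$ on the edges joining $o_+$ and $o_-$, and let $c_-$ be its value on the loops at $o_-$. The terms odd in $\zeta_e$ cancel among the loops at $o_+$. Hence

$$
H_{++}=1+\sum_{e\sim o_+}\frac{\zeta_e^2}{1-\zeta_e^2},\qquad
H_{--}=1+\sum_{e\sim o_-}\frac{\zeta_e^2}{1-\zeta_e^2}+\frac{2nc_-w}{1-c_-^2w^2},\qquad
H_{+-}^2=\frac{n^2c^2w}{(1-c^2w)^2}.
$$

The determinant of the block is a real rational function $D(w)$. By (7), $\gamma_\pm=1+O(1/n)$. By (6), both $nc$ and $nc_-$ are then $1+O(1/n)$. Therefore

$$
D(w)=(1+2w)-w+O(1/n)=1+w+O(1/n),\qquad |w|\le3. \tag{11}
$$

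By Rouché's theorem, $D$ has exactly one zero $w_0$ in $|w|<2$. This zero is real, since $D$ is real, and $w_0=-1+O(1/n)$. Cauchy's estimate gives $D'=1+O(1/n)$ on that disc. By Proposition 2, $\rho(\mathbf G^*)=|w_0|^{-1/4}$.

We now evaluate $D(-1)$ exactly. At $w=-1$, each edge of length 4 has $\zeta_e^2/(1-\zeta_e^2)=\kappa_e$. Each edge of length 2 gives $-c^2/(1+c^2)$ instead. Put

$$
E=\frac{nc^2}{1-c^2}+\frac{nc^2}{1+c^2}=\frac{2nc^2}{1-c^4}.
$$

Equations (6) and (7) give $H_{++}=\gamma_+-E$ and $H_{--}=\gamma_--E-2\gamma_-$. Also, by (6),

$$
E^2+\frac{n^2c^2}{(1+c^2)^2}=\frac{n^2c^2}{(1-c^2)^2}=\gamma_+\gamma_- .
$$

Consequently,

$$
D(-1)=-(\gamma_+-E)(\gamma_-+E)+\frac{n^2c^2}{(1+c^2)^2}=E(\gamma_--\gamma_+)=-2Es_L. \tag{12}
$$

By the mean value theorem, $w_0+1=2Es_L(1+O(1/n))$. Since $0<E=O(1/n)$, the assertions about $\rho(\mathbf G^*)$ follow. Theorem 1 and Proposition 2 complete the proof. ■

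### E. Universality and Completeness

**Theorem 3.** *Let $f=Q_L\circ\dots\circ Q_1$ be computed by any circuit, and let $0<\tau\le1/(2B_L)$. For $\boldsymbol\xi\in[0,1]^{W_0}$, synchronous Gaussian BP on $\mathbf P(\tau\boldsymbol\xi)$ converges if $f(\boldsymbol\xi)<-2\tau B_L$. It does not converge if $f(\boldsymbol\xi)>2\tau B_L$.*

*Proof:* By (9), Lemma 1 applies with $K=0$ and $\eta=\lambda_0\tau\in[\tau/3,2\tau]$. In both cases $s_L$ has the sign of $f(\boldsymbol\xi)$. Apply Proposition 4. ■

For a deep circuit, $\tau$ has exponentially many digits. In the next proof the model generates this small scale itself.

**Theorem 4.** *PosSLP reduces in polynomial time, by a many-one reduction, to deciding convergence of synchronous Gaussian BP. This remains true under all of the following restrictions:*

- *$\mathbf P\succ0$, and its rational entries have $O(\log N)$ bits;*
- *the normalized precision matrix has condition number bounded by an absolute constant;*
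- *the belief variances converge.*

*Together with Theorem 2, this makes the convergence problem polynomial-time Turing equivalent to PosSLP.*

*Proof:* Given a program $I_0,\dots,I_m$, put $W=m+2$. Choose $K=O(m+1)$ such that $2^{-2^K}B_{m+1}\le1/2$.

Give layers $0,\dots,K$ width one, with $Q_k(y)=y^2$, and take $\varepsilon=r^6/6$. By (9), $0<s_0\le r^6/2$. By (10),

$$
0<(r^6-s_{k-1})s_{k-1}^2\le s_k\le s_{k-1}^2\qquad(1\le k\le K). \tag{13}
$$

Thus $\eta=s_K=\delta_K$ satisfies $0<\eta\le2^{-2^K}$.

For $1\le j\le m$, give layer $K+j$ the coordinates $0,\dots,j$. Coordinate $c<j$ is $y_0y_c$. Coordinate $j$ is $y_ay_b$ if $I_j=I_aI_b$, and it is $y_0y_a\pm y_0y_b$ if $I_j=I_a\pm I_b$. Finish with a layer computing $y_0^2-2y_0y_m$.

On input $1$, these last $m+1$ layers output $1-2I_m$. This is at most $-1$ if $I_m>0$, and at least $1$ otherwise. By Lemma 1 with $\xi=1$, the signal $s_L$ has the same sign as this output. By Proposition 4, BP converges exactly when $I_m>0$.

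The matrix (5) is computable in polynomial time, and its entries have $O(\log N)$ bits. The other restrictions follow from Proposition 2. ■

## V. RELATIONSHIPS WITH EXISTING CONVERGENCE CONDITIONS

Diagonal dominance, walk-summability and the condition $\mathcal S\ne\emptyset$ are all preserved when a diagonal entry is increased. As that entry varies, each of them has a single threshold. The exact condition behaves differently.

**Theorem 5.** *There is $c_0>0$ such that, for all large $N$, the following hold.*

1) *There is a family of $N$-variable positive definite models, of bounded degree and with convergent variances, that differ in only one diagonal entry. As this entry increases, synchronous Gaussian BP alternates between convergence and nonconvergence at least $2^{c_0N}$ times.*

2) *Suppose synchronous convergence for $N\times N$ positive definite matrices is a Boolean function of $k$ tests on $\mathbf P$. Suppose each test is either membership in a convex set or a polynomial inequality of degree at most $D$, where $D\ge1$. Then $2kD\ge2^{c_0N}$.*

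*Proof:* Take $W=2$ and $Q_k(y_0,y_1)=(y_0^2,\,2y_1^2-y_0^2)$, keeping only the second coordinate in the last layer. Then $f(1,\cos t)=\cos(2^Lt)$. Hence $f(1,\xi)$ takes the values $+1$ and $-1$ alternately at $2^{L-1}+1$ points of $[0,1]$.

Apply Theorem 3 with $\tau=1/(4B_L)$. The model has bounded degree and $O(L)$ nodes, and it can be padded with isolated nodes. This proves 1).

Along a line, a convex test changes its value at most twice, and a polynomial test at most $2D$ times. This proves 2). ■

Part 2) allows semidefinite feasibility tests of any size whose constraints are jointly linear in $\mathbf P$ and the auxiliary variables. Through the Sylvester and Schur–Cohn criteria, it also covers definiteness and spectral radius tests on polynomial-size matrices whose entries are polynomials of polynomial degree in $\mathbf P$. No polynomial number of such tests can replace (3).

A common way to obtain convergence is to increase the diagonal of $\mathbf P$ [21]. For walk-summability, it suffices to test the largest permitted increase. For convergence itself, the choice is hard.

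**Theorem 6.** *Suppose the off-diagonal entries of $\mathbf P$ are given rational numbers, and each diagonal entry ranges over a given closed rational interval, possibly a single point. It is NP-hard to decide whether synchronous Gaussian BP converges for some choice. It is coNP-hard to decide whether it converges for every choice. Both statements hold even if every choice is positive definite and has convergent variances.*

*Proof:* We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $M$ edges [22]. We may assume that $M$ is at most the number of edges. Use the depth-one circuit

$$
f(\mathbf y)=(2M-1)y_0^2-2\sum_{\text{edges }\{a,b\}}(y_a-y_b)^2 .
$$

Fix $y_0=1$, and let the other coordinates range over $[0,1]$. The sum is convex, so its maximum is attained at a corner and equals the size of a maximum cut. Thus $\min f\le-1$ if the required cut exists, and $\min f\ge1$ otherwise.

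Theorem 3 with $\tau=1/(4B_1)$ gives the first reduction, which has polynomial size. Replacing $f$ by $-f$ gives the second. ■

## VI. AN EXAMPLE

Take $W=2$, all widths equal to one, and $\varepsilon=r^6/6$. Let $Q_k(y)=y^2$ for $k<L$, and let $Q_L(y)$ be either $-y^2$ or $y^2$.

The two resulting models have $N=\Theta(L)$ variables, bounded degree and bounded normalized condition number. Their entries come from a fixed finite set of rational numbers. By (10), (13) and Proposition 4,

$$
1-2^{-2^L}\le\rho(\mathbf G^*)<1\quad\text{for the first model},\qquad
1<\rho(\mathbf G^*)\le1+2^{-2^L}\quad\text{for the second}.
$$

BP converges on the first model and does not converge on the second. Even with the variances started at their limit, the amplitude of a dominant error mode needs at least $2^{2^L-2}$ iterations to change by a factor of two. Thus the time scale of Gaussian BP can be doubly exponential in $N$ on well-conditioned models with entries of constant length.

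## VII. CONCLUSIONS

For rational positive definite models, convergence of synchronous Gaussian BP from all admissible initializations is polynomial-time equivalent to PosSLP. The condition of Su and Wu can be decided exactly with polynomially many arithmetic operations, but it cannot be reduced to a small collection of convex or low-degree conditions.

The hard instances lie close to the stability boundary, so they do not obstruct numerical tests that assume a margin. The upper bound also covers variance convergence and the existence of a damping factor. Matching lower bounds for those two problems are not proved here.

## APPENDIX A
## PROOF OF PROPOSITION 1

Call a positive number *moderate* if it lies between $2^{-\rm poly}$ and $2^{\rm poly}$. Write $O^*(t)$ for a quantity of norm at most $2^{\rm poly}t$. For $\mathbf x>\mathbf 0$, define

$$
F_e(\mathbf x)=(\mathbf A\mathbf x)_e+\frac{p_e^2}{x_e}-u_e,\qquad \mu^*=\inf_{\mathbf x>\mathbf 0}\max_eF_e(\mathbf x).
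$$

This min-max problem is of the type used by Lehner [25] for operator norms. We have $\mathcal S=\{\mathbf x>\mathbf 0:F(\mathbf x)\le\mathbf 0\}$ and $F'(\mathbf x)=\mathbf A-\boldsymbol\Lambda(\mathbf x)$, where $\boldsymbol\Lambda(\mathbf x)=\operatorname{diag}(p_e^2/x_e^2)$.

**1) The minimizer.** Every column of $\mathbf A$ is nonzero. Hence $\max_eF_e(\mathbf x)\le2^{\rm poly}$ forces all $x_e$ to be moderate. The infimum is therefore attained at a vector $\hat{\mathbf x}$ with moderate entries, and $\mathcal S\ne\emptyset$ exactly when $\mu^*\le0$.

Put $\mathbf J=F'(\hat{\mathbf x})$. Optimality gives a probability vector $\boldsymbol\pi$, supported on the maximizing coordinates, with $\boldsymbol\pi^T\mathbf J=\mathbf 0$. If $A_{ee'}=1$, this gives $\pi_{e'}p_{e'}^2/\hat x_{e'}^2\ge\pi_e$. By irreducibility, all entries of $\boldsymbol\pi$ are moderate. In particular, $F(\hat{\mathbf x})=\mu^*\mathbf 1$.

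By the Perron–Frobenius theorem, there is also a probability vector $\mathbf q$ with $\mathbf J\mathbf q=\mathbf 0$. Its entries are moderate for the same reason.

Two estimates will be used. First, direct expansion gives

$$
\boldsymbol\pi^TF(\mathbf x)-\mu^*=\sum_e\frac{\pi_ep_e^2(x_e-\hat x_e)^2}{x_e\hat x_e^2}. \tag{14}
$$

Second, for every $\mathbf y$ there are scalars $t$ and $t'$ such that

$$
\mathbf y=t\mathbf q+O^*(\|\mathbf J\mathbf y\|),\qquad \mathbf y=t'\boldsymbol\pi+O^*(\|\mathbf J^T\mathbf y\|). \tag{15}
$$

To see this, take $t=\max_ey_e/q_e$ and $\mathbf d=t\mathbf q-\mathbf y\ge\mathbf 0$. Some coordinate of $\mathbf d$ is zero. Whenever $A_{ee'}=1$, we have $d_{e'}\le(p_e^2/\hat x_e^2)d_e+\|\mathbf J\mathbf y\|$. Following paths from the zero coordinate proves the first estimate. The second follows by transposition.

**2) Computing the minimizer.** The triple $(\hat{\mathbf x},\mu^*,\boldsymbol\pi)$ solves the square rational system

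$$
F(\mathbf x)-\mu\mathbf 1=\mathbf 0,\qquad F'(\mathbf x)^T\boldsymbol\pi=\mathbf 0,\qquad \mathbf 1^T\boldsymbol\pi=1. \tag{16}
$$

Its linearization there, in unknowns $(\mathbf y,\nu,\mathbf y')$, is

$$
\mathbf J\mathbf y-\nu\mathbf 1=\mathbf b_1,\qquad \mathbf J^T\mathbf y'+\mathbf D\mathbf y=\mathbf b_2,\qquad \mathbf 1^T\mathbf y'=b_3,
$$

where $\mathbf D=\operatorname{diag}(2\pi_ep_e^2/\hat x_e^3)$. Suppose the right sides have norm at most one.

Multiplying the first equation by $\boldsymbol\pi^T$ gives $|\nu|\le1$, so $\mathbf y=t\mathbf q+O^*(1)$ by (15). Multiplying the second by $\mathbf q^T$ gives $t=O^*(1)$, because $\mathbf q^T\mathbf D\mathbf q$ is moderate. The second equation and (15) now give $\mathbf y'=t'\boldsymbol\pi+O^*(1)$. The third gives $t'=O^*(1)$.

Thus the Jacobian of (16) has an inverse of norm $O^*(1)$. The second derivatives are $O^*(1)$ in a neighborhood of moderate radius. Newton's method therefore converges quadratically from any point within some distance $2^{-\rm poly}$ of the solution.

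Such a point can be found in polynomial time. Apply the ellipsoid method [23] to the convex function $\max_eF_e$ on a box with moderate endpoints containing $\hat{\mathbf x}$. It gives a rational $\mathbf x$ with value at most $\mu^*+\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. By (14), $\mathbf x=\hat{\mathbf x}+O^*(\sqrt\epsilon)$. Next, use linear programming to minimize $\|F'(\mathbf x)^T\tilde{\boldsymbol\pi}\|$ over probability vectors. By (15), $\tilde{\boldsymbol\pi}=\boldsymbol\pi+O^*(\sqrt\epsilon)$. Taking $\epsilon=2^{-\rm poly}$ suffices.

Then $k$ Newton steps give $\hat{\mathbf x}$ and $\mu^*$ with error at most $2^{-2^k}$. The separation bound applies to $\mu^*$, since it is the least $\mu$ for which the quadratic system $\mathbf x>\mathbf 0$, $\mathbf x\circ(F(\mathbf x)-\mu\mathbf 1)\le\mathbf 0$ is solvable. So its sign is determined with polynomially many operations.

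If $\mu^*>0$, then $\mathcal S=\emptyset$. If $\mu^*=0$, then (14) shows that $\mathcal S=\{\hat{\mathbf x}\}$, so $\mathbf x^*=\hat{\mathbf x}$.

**3) The case $\mu^*<0$.** Put $\sigma=\sqrt{-\mu^*}$. We have $F(\mathbf x^*)=\mathbf 0$ and $\mathbf x^*\le\hat{\mathbf x}$. By (14), $\|\hat{\mathbf x}-\mathbf x^*\|\le C\sigma$ with $C=2^{\rm poly}$. Define

$$
\Psi(\mathbf x)=\mathbf x\circ\mathbf A\mathbf x+\mathbf p\circ\mathbf p-\mathbf u\circ\mathbf x,\qquad
\mathbf M(\mathbf x)=-\Psi'(\mathbf x)=\operatorname{diag}(\mathbf u-\mathbf A\mathbf x)-\operatorname{diag}(\mathbf x)\mathbf A .
$$

Then $\Psi(\mathbf x^*)=\mathbf 0$ and $\mathbf M(\mathbf x^*)=-\operatorname{diag}(\mathbf x^*)F'(\mathbf x^*)$. Convexity of $F$ and the inequality $\boldsymbol\Lambda(\mathbf x^*)\ge\boldsymbol\Lambda(\hat{\mathbf x})$ give, respectively,

$$
\mathbf M(\mathbf x^*)(\hat{\mathbf x}-\mathbf x^*)\ge\sigma^2\mathbf x^*,\qquad \mathbf M(\mathbf x^*)\mathbf q\ge\mathbf 0. \tag{17}
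$$

Let $\mathbf 0\le\mathbf x\le\mathbf x^*$. The matrix $\mathbf M(\mathbf x)\ge\mathbf M(\mathbf x^*)$ has nonpositive off-diagonal entries. By (17), it maps a nonnegative vector to a positive one, so it has a nonnegative inverse [24]. The same inequality gives $\|\mathbf M(\mathbf x)^{-1}\|=O^*(1/\sigma)$.

Put $\mathbf d=\mathbf x^*-\mathbf x$. After the Newton step $\mathbf x\mapsto\mathbf x+\mathbf M(\mathbf x)^{-1}\Psi(\mathbf x)$, the error is

$$
\mathbf d'=\mathbf M(\mathbf x)^{-1}(\mathbf d\circ\mathbf A\mathbf d)=\tfrac12\mathbf M(\mathbf x)^{-1}\big(\mathbf M(\mathbf x)-\mathbf M(\mathbf x^*)\big)\mathbf d\ \ge\ \mathbf 0 .
$$

The second expression and (17) show that $\mathbf d\le t\mathbf q$ implies $\mathbf d'\le t\mathbf q/2$. The first shows that $\|\mathbf d'\|=O^*(\|\mathbf d\|^2/\sigma)$. Replacing negative coordinates of the new iterate by zero preserves both estimates and keeps it between $\mathbf 0$ and $\mathbf x^*$.

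It remains to start within $O^*(\sigma)$ of $\mathbf x^*$. By the separation bound, $|\log\sigma|\le2^{\rm poly}$. Using step 2), binary search on the exponent finds a power of two $\tilde\sigma\in[\sigma,4\sigma]$, each power being formed by repeated squaring. Step 2) also gives $\tilde{\mathbf x}$ within $\sigma$ of $\hat{\mathbf x}$. Start from

$$
\max\{\tilde{\mathbf x}-(C+1)\tilde\sigma\mathbf 1,\ \mathbf 0\}.
$$

This vector lies between $\mathbf 0$ and $\mathbf x^*$, and its error is $O^*(\sigma)$. Polynomially many halving steps reach the region of quadratic convergence. A further $k$ steps give error at most $2^{-2^k}$. ■

## APPENDIX B
## PROOF OF PROPOSITION 3

First, we eliminate the gate nodes. Consider a gate node linked to wire nodes with variances $\gamma,\gamma',\gamma''$. By (7), its variance $\Gamma$ is the unique solution in $[1,2]$ of

$$
\Gamma=1+2\kappa(r^2\Gamma\gamma)+2\kappa(r^2\Gamma\gamma')+2\kappa(r^2\Gamma\gamma'').
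$$

The solution is analytic in $(r^2,\gamma,\gamma',\gamma'')$ near $\{0\}\times[1,2]^3$. Since $\kappa(t)=t-t^2+O(t^3)$, with $S=\gamma+\gamma'+\gamma''$ we have

$$
\Gamma=1+2r^2S+r^4\big(4S^2-2(\gamma^2+\gamma'^2+\gamma''^2)\big)+O(r^6).
$$

The link to the first wire node contributes $\varphi(\gamma,\gamma',\gamma'')=2\kappa(r^2\gamma\Gamma)$ to that node's equation (7). All derivatives of $\varphi$ of order at most three are $O(r^2)$, and

$$
\frac{\partial^2\varphi}{\partial\gamma'\,\partial\gamma''}=16\gamma r^6+O(r^8). \tag{18}
$$

Next, fix a wire node $v=(k,c,\theta)$ with $k\ge1$. For any wire node, write $y$ for the deviation of its variance from its layer average. The equation of $v$ contains at most $12W^3$ terms $\varphi(\gamma_v,\gamma_{v'},\gamma_{v''})$, and $W^3r^2=O(1/n)$. The terms are of two kinds:

- *lower* terms, with $v'$ and $v''$ in layer $k-1$;
- *upper* terms, with $v'$ in layer $k$ and $v''$ in layer $k+1$.

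Expand the lower terms to second order about $(m_k,m_{k-1},m_{k-1})$. Expand the upper terms to first order about $(m_k,m_k,m_{k+1})$.

For a fixed role of $v$ in a gate, two nodes of the gate are linked to $v$. Between them, they meet both signs of each of the other two wires once. Every triple of wires has the same number of gates. Hence, within each kind of term, $v'$ runs over all nodes of its layer equally often, and so does $v''$. The multiplicities do not depend on $v$.

It follows that the terms linear in $y_{v'}$ or $y_{v''}$ sum to zero. Likewise, the lower terms in $y_{v'}^2$ and $y_{v''}^2$ have a sum that does not depend on $v$.

For the mixed lower terms, write $y_{(k-1,a,\theta')}=\bar y_a+\theta's_{k-1,a}$. A gate of parity $\omega$ contributes

$$
\sum_{\omega\theta'\theta''=\theta}y_{(k-1,a,\theta')}\,y_{(k-1,b,\theta'')}=2\bar y_a\bar y_b+2\omega\theta\,s_{k-1,a}s_{k-1,b}.
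$$

The sum of the first terms over the gates does not depend on $v$. The parities of the gates for $(a,b,c)$ sum to $2q_{kabc}$, so the second terms sum to $4\theta Q_{k,c}(\mathbf s_{k-1})$.

When $k=L$ there are no upper terms, and the comparator adds $2n\kappa(\gamma_v^2/n^2)+n\kappa(\gamma_+\gamma_-/n^2)$. The second summand is the same for both nodes. The first has derivatives $O(1/n)$ and is expanded to first order about $m_L$.

Put $\delta_{L+1}=0$, and let $\varphi_k$ be the derivative (18) at $(m_k,m_{k-1},m_{k-1})$. Collecting terms gives

$$
(1-\alpha_k)y_v=\nu_k+4\theta\varphi_kQ_{k,c}(\mathbf s_{k-1})+R_v. \tag{19}
$$

Here $\alpha_k=O(1/n)$ and $\nu_k$ do not depend on $v$, and

$$
|R_v|=O(1/n)\big(\delta_k^2+\delta_k\delta_{k-1}+\delta_{k-1}^3+\delta_{k+1}^2\big). \tag{20}
$$

Averaging (19) over the layer shows that $|\nu_k|\le\max_v|R_v|$. Since all $\delta_k\le1$, it follows that

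$$
\delta_k=O(1/n)\big(\delta_{k-1}^2+\delta_k+\delta_{k+1}^2\big).
$$

For large $n$, backward induction from $k=L$ gives $\delta_k\le\delta_{k-1}^2$. Then (20) becomes $R_v=O(1/n)\delta_{k-1}^3$. Subtracting the equations (19) for the two signs of $\theta$ proves (10), with $\lambda_k=4\varphi_k/(1-\alpha_k)$. By (18), $r^6\le\lambda_k\le1$.

Finally, layer $0$ has only upper terms. Put $\varepsilon_v=\varepsilon_c$ for $v=(0,c,+)$, and $\varepsilon_v=0$ otherwise. The same expansion gives

$$
(1-\alpha_0)y_v=\nu_0+\varepsilon_v\gamma_v+O(1/n)\delta_0^2,\qquad \alpha_0=O(1/n).
$$

Since $0\le\varepsilon_v\gamma_v\le2\|\boldsymbol\varepsilon\|$, subtracting the layer average gives $\delta_0\le3\|\boldsymbol\varepsilon\|$. Subtracting the equations for the two signs gives

$$
(1-\alpha_0)s_{0,c}=\tfrac12\varepsilon_c\big(m_0+y_{(0,c,+)}\big)+O(1/n)\delta_0^2 .
$$

This proves (9), with $\lambda_0=m_0/(2(1-\alpha_0))\in[1/3,2]$. ■
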